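\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Gvis}{\mathcal{G}_{\rm vis}}
\newcommand{\CLEAR}{\textup{CLEAR}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Distributed Searchlight Scheduling in Simple Polygons\\ with Linear Clearing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary agents in a simple polygon each rotate a ray of light, at angular speed at most $\omega$, to detect a target that moves continuously and arbitrarily fast. We assume that the agents together see the polygon and that every component of their visibility graph contains an agent on the boundary. For $N$ agents and $r$ reflex vertices, Obermeyer, Ganguli and Bullo gave an algorithm that clears the polygon in time at most $\frac{2\pi}{\omega}(1+r+\dots+r^{N-1})$. We give an algorithm, the RFSS (Reflex First Sweep Strategy), that takes time at most $(393r+129)\pi/\omega$ for every such placement and every $N$. Like theirs, it is asynchronous and distributed, it uses a common reference frame and all-to-all communication, and only rotation time is counted. The bound is worst-case optimal up to a constant factor, even among centralized schedules. The main tool is a parallel schedule that clears a sealed convex region from outside in time $O(1/\omega)$, however many agents it takes to see the region. For the tree-structured placements that the same authors clear in time linear in the height of the tree, we show that time $5\pi/\omega$ is enough.
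\end{abstract}

\section{Introduction}

Suppose that robotic agents stand at fixed points of a nonconvex polygon. Each carries a \emph{searchlight}, a ray that is stopped by the walls and can be slewed (rotated) at bounded angular speed. A target moves continuously, with no limit on its speed, and is detected when it touches a ray. The polygon is \emph{cleared} when no target can have escaped detection. We study the following question.
\begin{quote}
If the positions of the agents are not ours to choose, how long does it take to clear the polygon in the worst case?
\end{quote}

Searchlight scheduling was introduced by Sugihara, Suzuki and Yamashita \cite{SSY}. Their recursive One Way Sweep Strategy (OWSS) clears a simple polygon whenever the agents see all of it and each component of their visibility graph reaches the boundary. Polygons with holes and agents with several rays are treated in \cite{YSK}. Obermeyer, Ganguli and Bullo \cite{OGB07} gave an asynchronous distributed version of OWSS, called DOWSS. For $N$ agents, $r$ reflex vertices and slewing speed $\omega$, they proved that it clears the polygon within time
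\begin{equation}\label{eq:old}
\frac{2\pi}{\omega}\,(1+r+\dots+r^{N-1})
\end{equation}
\cite[Theorem 4.1 and Lemma 4.2]{OGB07}. They left open how best to choose the agent that sweeps at each step. Their second algorithm, the Parallel Tree Sweep Strategy (PTSS), reaches time $2\pi(r+1)/\omega$, but only with specially placed agents.

Later work has dealt mostly with deciding whether a schedule exists \cite{OGB11,Vpartial}. Minimizing the time is posed as a problem in \cite{OGB11}; see also \cite[Section 1.2]{Vthesis}. In three dimensions this is NP-hard \cite{VM}, and an orthogonal polyhedron can be searched in constant time if two guards are placed on every reflex edge \cite[Corollary 9]{Vpoly}. We know of no published improvement of \eqref{eq:old} for general placements.

This paper has three results.
\begin{enumerate}
\item Under the hypotheses of DOWSS, the Reflex First Sweep Strategy (RFSS) clears the polygon within time $(393r+129)\pi/\omega$ (Theorem~\ref{thm:main}). The bound does not depend on $N$, and no general position is assumed.
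\item For every even $r\ge2$ and every $\eta>0$, there is an instance satisfying these hypotheses on which every clearing schedule takes time at least $(\pi-\eta)r/\omega$ (Theorem~\ref{thm:lower}). The worst-case clearing time is therefore $\Theta(r/\omega)$.
\item Every placement on which PTSS runs can be cleared within time $5\pi/\omega$, with no additional agents (Theorem~\ref{thm:tpss}).
\end{enumerate}
As in \cite{OGB07}, these times count slewing and neglect communication and computation.

RFSS follows the recursion of OWSS, but prefers agents that see a reflex vertex of the current region. After $O(r)$ sweeps only $O(r+1)$ convex regions remain. These are the difficult part, because a convex region may be covered by arbitrarily many narrow, crossing fields of view. There we abandon the recursion. All the searchlights oscillate together, the narrower ones more often, and Helly's theorem shows that constant time suffices.

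Section~\ref{sec:prelim} gives the definitions and the one way sweep. Section~\ref{sec:network} describes the network. Section~\ref{sec:alg} presents the algorithms and the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The environment $\EE$ is a closed simple polygon with $n$ vertices, $r$ of them reflex. ``Reflex vertex'' always refers to $\EE$. The visibility set of $p\in\EE$ is $\VV(p)=\{q:[p,q]\subset\EE\}$. Agent $i\in\{0,\dots,N-1\}$ stands at $p_i\in\EE$, and $\Gvis$ is the graph joining agents that see each other. The \emph{beam} of agent $i$ is the longest segment in $\EE$ that starts at $p_i$ in the direction $\theta_i$. It always contains $p_i$.

We use the following standard facts about simple polygons; see \cite{Ghosh,GHLST}. A triangle whose sides lie in $\EE$ lies in $\EE$. Any two points of $\EE$ are joined by a unique shortest path, which bends only at reflex vertices, and every locally shortest path is shortest. A set is \emph{geodesically convex} if it contains the shortest path between any two of its points. The set $\VV(p)$ is closed, and $\EE\setminus\VV(p)$ has finitely many components, the \emph{pockets} of $p$. Each pocket $Q$ has these properties.
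\begin{enumerate}
\item It is geodesically convex. Its frontier in $\EE$, called its \emph{window}, is a segment of a beam from $p$. The set $Q\cap\partial\EE$ is an open arc joining the ends of the window.
\item The end $v\ne p$ of the window nearer to $p$, called the \emph{base}, is a reflex vertex. Every shortest path from $p$ into $Q$ has its first bend at $v$. Different pockets have different bases.
\item The pocket adjoins its window on one side of the beam, and near $v$ the exterior of $\EE$ lies on that same side. We call $Q$ a \emph{left} or \emph{right} pocket accordingly.
\end{enumerate}
We also use Helly's theorem \cite{Mat}: if finitely many convex sets in the plane have empty intersection, then so do at most three of them.

\subsection{Problem description and assumptions}

A \emph{schedule} gives each $\theta_i$ as a function of time $t\in[0,t^*]$, with angular speed at most $\omega$. A \emph{target} is a continuous map $\zeta:[0,t^*]\to\EE$. It is \emph{detected} if at some time it lies on a beam. The schedule \emph{clears} $\EE$ if it detects every target. Our upper bounds allow arbitrary initial directions and include all time spent aiming.

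The \emph{standing assumptions} are those of \cite{OGB07}:
\begin{enumerate}
\item $\EE$ is a simple polygon;
\item there are finitely many agents, and their visibility sets cover $\EE$;
\item each component of $\Gvis$ contains an agent on $\partial\EE$.
\end{enumerate}

\subsection{The one way sweep}

The recursive step of OWSS is due to \cite{SSY}. We restate it in a form that allows degenerate positions.

\begin{definition}[region, free agent]
A \emph{region} is $\EE$ itself or a nonempty intersection of pockets of agents. Agent $i$ is \emph{free} for a region $R$ if $p_i\in\partial\EE$ or $p_i\notin R$.
\end{definition}

A region is relatively open in $\EE$ and geodesically convex. In particular, a region that contains no reflex vertex is convex.

Let agent $i$ be free for $R$ and see a point of $R$. For $q\ne p_i$, consider the direction in which the shortest path to $q$ leaves $p_i$. This is the polar direction on $\VV(p_i)$ and is constant on the closure of each pocket, so it is continuous. On $R\setminus\{p_i\}$ its values lie in a proper arc of the circle. Indeed, if $p_i\in\partial\EE$, they lie in the interior angle at $p_i$. If $p_i\notin R$, they form a connected set with no two opposite members, since two paths leaving $p_i$ in opposite directions would join into a shortest path through $p_i$. Hence the direction is given by a continuous function
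\[
\phi:R\setminus\{p_i\}\to\mathbb{R},\qquad \sup\phi-\inf\phi\le2\pi .
\]
For each pocket $Q$ of $p_i$, the set $R\cap Q$ is connected, so $\phi$ is constant on it.

To \emph{sweep} $R$, agent $i$ aims at $\inf\phi$ and slews counterclockwise to $\sup\phi$. For each of its pockets $Q$ that meets $R$, it pauses at the angle $\phi(R\cap Q)$ while other agents work on $R\cap Q$. Apart from the pauses, a sweep takes time at most $3\pi/\omega$.

\begin{lemma}[Correctness of a Sweep]\label{lem:sweep}
Suppose that each pause detects every target that stays in the corresponding set $R\cap Q$ throughout the pause. Then the sweep detects every target that stays in $R$ throughout the sweep.
\end{lemma}

\begin{proof}
Suppose that $\zeta$ stays in $R$ undetected. The continuous function $\phi(\zeta(t))-\theta_i(t)$ is nonnegative when the counterclockwise motion starts and nonpositive when it ends, so it vanishes at some time $t$. As $\zeta(t)$ is not on the beam, it lies in a pocket $Q$ with $\phi(R\cap Q)=\theta_i(t)$. The beam keeps this direction during an interval that contains both $t$ and the pause for $Q$. The window of $Q$ is lit throughout that interval. So the target stays in $R\cap Q$ during the pause and is detected.
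\end{proof}

The next lemma is a variant of the observations on left and right windows in \cite{BLM}.

\begin{lemma}[Number of Pauses]\label{lem:pauses}
If the sweeping agent sees exactly $e$ reflex vertices that lie in $R$, then at most $e+2$ of its pockets meet $R$.
\end{lemma}

\begin{proof}
At most $e$ pockets have their base in $R$. If $p_i\in R$, then every pocket that meets $R$ has its base in $R$, by geodesic convexity. So assume $p_i\notin R$. By symmetry, it suffices to rule out two left pockets that meet $R$ and have bases $v,v'\notin R$.

Since $R$ is connected and meets $\VV(p_i)$, it contains points $q,q'$ of the two windows. Assume $\phi(q)\le\phi(q')$. If equality holds, the windows lie on one beam. They do not overlap, because the pockets are on the same side. The farther base then lies in $[q,q']\subset R$, a contradiction.

Otherwise, follow a path in $R$ from $q$ to $q'$, and let $u$ be its last point with $\phi(u)=\phi(q)$. The points just after $u$ have slightly larger values of $\phi$. They are visible from $p_i$, because $\phi$ takes only finitely many values on hidden points. A beam aimed just to the left of $v$ is stopped by the exterior near $v$, or earlier. Passing to the limit gives $u\in[p_i,v]$. Then $v\in[u,q]\subset R$, again a contradiction.
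\end{proof}

\section{Asynchronous Network of Agents}\label{sec:network}

We use the network of DOWSS. The agents have identifiers $0,\dots,N-1$ and a common reference frame, but no common clock and no prior knowledge of $\EE$. Every broadcast reaches all agents after a bounded delay. An agent senses its visibility set and the agents in it. It can tell which visible points lie on walls, and on which side of a wall $\EE$ lies. Agent $0$ stands on $\partial\EE$. Whenever an agent with some property is needed, all agents are polled and the least qualifying identifier is chosen.

Before any slewing, the agents perform a \emph{boundary walk}. Starting with $q=p_0$, an agent that sees a wall segment of positive length leaving $q$ counterclockwise broadcasts the longest such segment $[q,q']$ that it sees. The walk continues from $q'$ until it returns to $p_0$. Each agent sees a closed subsegment, possibly empty, of each edge, and these subsegments cover the edge. So the walk never stalls, and it has at most $(n+1)N$ steps. Each agent records the arc length coordinates of the boundary points it sees, and which of them are reflex vertices. This phase has no counterpart in DOWSS. It lets an agent hear about the whole boundary, although only the visible part is stored.

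An agent \emph{announces} one of its pockets $Q$ by broadcasting the ends of the window and the coordinates at which the arc $Q\cap\partial\EE$ begins and ends.

\begin{lemma}[Recognizing a Pocket]\label{lem:local}
From an announcement of $Q$, every agent $l$ can determine $Q\cap\VV(p_l)$.
\end{lemma}

\begin{proof}
Points of the window $w$ are not in $Q$, and boundary points are decided by their coordinates. A segment in $\EE$ that misses $w$ lies wholly inside or wholly outside $Q$. If $p_l\notin w$, then a beam from $p_l$ aimed directly away from a point of $w$ misses $w$ and ends on $\partial\EE$. This decides $p_l$. Any other point $q\in\VV(p_l)\setminus w$ divides the beam from $p_l$ through $q$ into two segments. One of them misses $w$, because $w$ is convex. That segment joins $q$ to $p_l$ or to a visible boundary point, which decides $q$.
\end{proof}

\section{Distributed Algorithms}\label{sec:alg}

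We first treat convex regions, then general placements, and finally the placements used by PTSS.

\subsection{Convex Region Sweep Strategy (CRSS)}\label{sec:crss}

Throughout this subsection the standing assumptions hold, and $K$ is a convex region that contains no agent. The beams used below cut $K$ completely, so an undetected target stays on the same side of each of them. By Helly's theorem, some three beams would leave it no room if they were all pushed as far as possible toward it. We do not know which three, and cannot afford to try the triples one by one. We therefore group the agents into teams that move together. Only a few teams have wide fields of view, and the others can afford to reverse direction often.

\paragraph{Wedges.}
Only agents that see a point of $K$ take part. For such an agent $i$, let $\psi_i:K\to\mathbb{R}$ be a continuous polar angle about $p_i$. Since $K$ is convex and $p_i\notin K$, its range has length at most $\pi$. The set $K\cap\VV(p_i)$ is convex, by the fact on triangles. Let $[\alpha_i,\beta_i]$ be the closure of its image under $\psi_i$, and let $W_i$ be the closed planar wedge with apex $p_i$ and these directions. Then
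\[
K\cap\VV(p_i)=K\cap W_i .
\]
Indeed, if a ray from $p_i$ contains a visible point of $K$, then all its points in $K$ are visible, because they form a segment. This accounts for all directions except possibly $\alpha_i$ and $\beta_i$. A point of $K$ in one of these two directions is a limit of visible points, along a segment to any visible point of $K$, so it too is visible.

The wedges cover $K$. We \emph{trim} them one at a time, in order of identifier. Let $X_i$ be the set of points of $K$ that lie in no current wedge other than $W_i$. If $X_i$ is empty, agent $i$ withdraws. Otherwise it replaces $[\alpha_i,\beta_i]$ by $[\inf\psi_i(X_i),\sup\psi_i(X_i)]$. This interval has positive length, since $X_i$ is relatively open in $\EE$.

From now on the notation refers to the remaining agents and their trimmed wedges. These still cover $K$. Each $W_i$ contains \emph{private} points, meaning points of $K$ in no other wedge, with angles arbitrarily close to $\alpha_i$ and to $\beta_i$. For $\theta_i\in[\alpha_i,\beta_i]$, the beam contains every $q\in K$ with $\psi_i(q)=\theta_i$. The set $K\setminus W_i$ is the union of the two convex sets
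\[
H_i^-=\{q\in K:\psi_i(q)<\alpha_i\},\qquad H_i^+=\{q\in K:\psi_i(q)>\beta_i\}.
\]

\paragraph{Classes.}
We group wedges that share a direction, as is usual in the study of fat wedges \cite{ERS}. Put $L=\max\{2,\lceil\log_2N\rceil\}$. The \emph{level} of agent $i$ is the least $k\in\{2,\dots,L\}$ such that the open interval $]\alpha_i,\beta_i[$ contains a multiple of $2\pi/2^k$. Let $d_i$ be the least such multiple, and let the \emph{label} of the agent be $d_i/2\pi$ modulo $1$. If there is no such $k$, the level is $L+1$, the angle $d_i$ is the midpoint of the interval, and the label is $(2i+1)/2^{L+1}$.

A \emph{class} consists of all agents with a given label. Its members have the same level and the same direction $d_i$ modulo $2\pi$. A label of level $k$ has at most $k$ binary digits, and an agent of level $k$ satisfies
\begin{equation}\label{eq:width}
\beta_i-\alpha_i\le 4\pi/2^k .
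\end{equation}
For $k=2$ this says that the width is at most $\pi$. For $k>2$ it holds because the open interval contains no multiple of $2\pi/2^{k-1}$.

Fix a class $D$, and rotate the coordinates $(x,y)$ so that its direction points vertically upward. Let $x_i$ be the abscissa of $p_i$. The lines through $p_i$ with directions $\alpha_i$ and $\beta_i$ are not vertical. They are the graphs of affine functions $a_i$ and $b_i$, whose slopes satisfy $b_i'\le a_i'$. With $f_i=\max(a_i,b_i)$ we have
\begin{equation}\label{eq:graphs}
W_i=\{y\ge f_i(x)\},\qquad H_i^-=K\cap\{y<a_i(x)\},\qquad H_i^+=K\cap\{y<b_i(x)\}.
\end{equation}
A \emph{cut} of $D$ is a partition into two nonempty sets $D^-,D^+$ such that $x_i<x_j$ for all $i\in D^-$ and $j\in D^+$. It gives each $i\in D^{\pm}$ the sign $\sigma_i=\pm$.

\begin{lemma}[Two Colors per Class]\label{lem:color}
Every class $D$ has a coloring with two colors, computable from its wedges, with the following property. Let $\sigma$ be the signs of a cut, and let $X\subset K$ be a convex set disjoint from $\bigcap_{i\in D}H_i^{\sigma_i}$. Then $X$ is disjoint from $\bigcap_{i\in T}H_i^{\sigma_i}$ for some $T\subset D$ in which agents of equal color have equal sign.
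\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:slopes}
a_i'>b_j'\qquad\text{whenever } i,j\in D \text{ and } x_i<x_j .
\end{equation}
Otherwise $b_i'\le a_i'\le b_j'\le a_j'$, so $f_i-f_j$ is nonincreasing. But $W_i$ has a private point with abscissa less than $x_i$, and $f_i<f_j$ at that abscissa. Likewise $W_j$ has a private point with abscissa greater than $x_j$, where $f_i>f_j$. This contradiction proves \eqref{eq:slopes}.

Given a cut, put $A=\min_{i\in D^-}a_i$ and $B=\min_{j\in D^+}b_j$. By \eqref{eq:slopes}, the function $A-B$ has finitely many affine pieces, all of positive slope. So it has a unique zero $x^*$. Let $i\in D^-$ and $j\in D^+$ be the least identifiers with
\[
a_i(x^*)=A(x^*)=B(x^*)=b_j(x^*).
\]
Call $\{i,j\}$ the \emph{pair} of the cut.

The pairs of all cuts are the edges of a forest on $D$. To see this, suppose that they contain a cycle with vertex set $U$. A cut of $D$ whose pair lies in $U$ restricts to a cut of $U$ with the same zero $x^*$ and the same pair. So the $|U|$ edges of the cycle come from different cuts of $U$. But $U$ has at most $|U|-1$ cuts. We color the forest properly with colors $0$ and $1$, giving color $0$ to the least identifier in each tree.

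Now fix a cut, its pair $\{i,j\}$, and a set $X$ as in the statement. In each of $D^-$, $D^+$ and $\{i,j\}$, agents of equal color have equal sign. Suppose that none of them can serve as $T$. By \eqref{eq:graphs}, $X$ then contains a point $q_1$ below the graph of $A$, a point $q_2$ below that of $B$, and a point $q_3$ below those of both $a_i$ and $b_j$. Here ``below'' is strict. By hypothesis no point of $X$ is below both $A$ and $B$. Since $A\le B$ for $x\le x^*$, the abscissa of $q_1$ exceeds $x^*$. Similarly, the abscissa of $q_2$ is less than $x^*$.

If the abscissa of $q_3$ is at most $x^*$, then $[q_3,q_1]\subset X$ contains a point with abscissa $x^*$. Both ends of this segment are below $a_i$, so this point is too. It is therefore below both $A$ and $B$, a contradiction. Otherwise the same argument applies to $[q_2,q_3]$ and $b_j$.
\end{proof}

\paragraph{The schedule.}
A \emph{team} consists of the agents of one color in one class. First, every agent $i$ aims at $d_i$. Then the agents perform $2^{L+6}$ rounds, numbered from $0$. A round begins only when all agents have reported completing the preceding step.

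Write the number of a round in binary as $z_1z_2\dots z_{L+6}$, most significant digit first. A team with color $c$, level $k$ and binary label $0.\lambda_1\dots\lambda_k$ computes the bit
\begin{equation}\label{eq:bit}
z_1+c\,z_2+\lambda_1z_3+\dots+\lambda_kz_{k+2}\pmod 2 .
\end{equation}
Each member $i$ slews by $2\pi/2^L$, toward $\alpha_i$ if the bit is $0$ and toward $\beta_i$ if it is $1$, stopping early if it arrives. Thus $\theta_i$ stays in $[\alpha_i,\beta_i]$. The bits \eqref{eq:bit} are Walsh functions. Using such linear forms to obtain bits of limited independence is standard; see, e.g., \cite{ABI}.

\begin{lemma}[Any Three Teams]\label{lem:teams}
Take at most three teams, and prescribe for each of them either the ends $\alpha_i$ or the ends $\beta_i$. After some round, all their members are simultaneously at the prescribed ends.
\end{lemma}

\begin{proof}
Number the teams $1,\dots,s$, where $s\le3$, so that their levels satisfy $k_1\le\dots\le k_s$. Choose a round uniformly at random. The coefficient vectors of the forms \eqref{eq:bit} are distinct and have first entry $1$. Any three such vectors are linearly independent modulo $2$. So the events $E_j$, that the bit of team $j$ points to its prescribed end, are independent and have probability $1/2$.

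The bit of team $j$ is constant on each block of $2^{L+4-k_j}$ consecutive rounds with the same digits $z_1,\dots,z_{k_j+2}$. In the first eighth of a block an agent can slew by $4\pi/2^{k_j}$. By \eqref{eq:width}, the team has then arrived, and it stays for the rest of the block. Let $F_j$ be the event that the chosen round lies in the first eighth of its block for team $j$. This event has probability $1/8$ and depends only on digits after $z_{k_j+2}$. It is therefore independent of $E_1\cap\dots\cap E_j$. The probability that every $E_j$ occurs and no $F_j$ occurs is at least
\[
2^{-s}-\sum_{j=1}^s\frac{2^{-j}}{8}\;\ge\;\frac18-\frac7{64}\;>\;0 .
\]
Any round with this property will do.
\end{proof}

\begin{theorem}[Correctness and Time of CRSS]\label{thm:crss}
Let the standing assumptions hold, and let $K$ be a convex region containing no agent. Then CRSS takes time at most $129\pi/\omega$ and detects every target that stays in $K$ throughout.
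\end{theorem}

\begin{proof}
Aiming takes time at most $\pi/\omega$. The rounds take at most $2^{L+6}\cdot2\pi/(2^L\omega)=128\pi/\omega$.

Suppose that $\zeta$ stays in $K$ undetected. From the start of the first round, $\psi_i(\zeta(t))-\theta_i(t)$ is continuous and never zero, so it has a constant sign $\sigma_i$. At that start, all members of a class aim vertically in the coordinates of the class. So $\sigma_i=-$ when $x_i$ is less than the abscissa of the target, and $\sigma_i=+$ when it is greater. On each class, therefore, the signs are constant or are those of a cut.

Since the wedges cover $K$, we have $\bigcap_iH_i^{\sigma_i}=\emptyset$. Go through the classes with nonconstant signs, one at a time. Apply Lemma~\ref{lem:color}, with $X$ the intersection of $K$ and the sets currently retained from the other classes. Discard the sets of this class that are not indexed by $T$. The intersection of the retained sets stays empty. In the end, the retained agents of any one team have the same sign.

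Intersect the retained sets within each team. This gives a finite family of convex sets with empty intersection. By Helly's theorem, the retained sets of at most three teams already have empty intersection. Prescribe the ends $\alpha_i$ for those of these teams whose sign is $-$, and the ends $\beta_i$ for the others. At the moment given by Lemma~\ref{lem:teams}, the target lies in $H_i^{\sigma_i}$ for every retained member $i$ of these teams. This is impossible.
\end{proof}

\subsection{Reflex First Sweep Strategy (RFSS)}

RFSS is the recursive procedure in Table~\ref{tab:rfss}. Rule (a) removes a reflex vertex from the search. It may happen that the reflex vertices of a region are seen only by agents that are not free. Rule (c) then sweeps past an agent inside the region, which becomes free for all the resulting subregions.

\begin{table}[ht]
\caption{Reflex First Sweep Strategy}\label{tab:rfss}
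\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Name:} RFSS\\
\textbf{Goal:} Detect every target in $\EE$.\\
\textbf{Assumes:} The standing assumptions and the network of Section~\ref{sec:network}.

\medskip
Perform the boundary walk. Then agent $0$ calls $\CLEAR(\EE)$.

\medskip
$\CLEAR(R)$: poll the agents and apply the first rule that fits. ``Free'' means free for $R$.
\begin{itemize}
\item[(a)] If a free agent sees a reflex vertex lying in $R$, it sweeps $R$.
\item[(b)] If a free agent sees all of $R$, it sweeps $R$.
\item[(c)] If a free agent sees an agent standing in $R$, it sweeps $R$.
\item[(d)] Otherwise, run CRSS on $R$.
\end{itemize}
At its pause for a pocket $Q$, a sweeping agent announces $Q$, calls $\CLEAR(R\cap Q)$, and waits for the report that this call has ended.
}}
\end{center}
\end{table}

Each step can be carried out from sensed and broadcast information. By Lemma~\ref{lem:local}, agent $l$ can maintain $R\cap\VV(p_l)$ for every open call. If this set is nonempty, a pocket of $p_l$ meets $R$ exactly when its window does, because $R$ is connected and relatively open. So the agent can test rules (a)--(c) and compute the angles of its sweep. In CRSS, each agent broadcasts its wedge before and after trimming. Agent $i$ computes $X_i$ from $K\cap\VV(p_i)$ and the other wedges. The classes and colors depend only on the wedges and identifiers.

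\begin{theorem}[Correctness and Time of RFSS]\label{thm:main}
Let $\EE$ have $r$ reflex vertices, and suppose that
\begin{enumerate}
\item the standing assumptions hold;
\item the agents form a network as in Section~\ref{sec:network}, with a common reference frame and $p_0\in\partial\EE$;
\item the agents execute RFSS and slew at speed $\omega$.
\end{enumerate}
Then $\EE$ is cleared, whatever the message delays. If communication and computation are neglected, the time taken is at most
\[
(393\,r+129)\,\frac{\pi}{\omega}.
\]
\end{theorem}

\begin{proof}
\emph{Rule (d) meets the hypotheses of CRSS.} Suppose that $R$ contains an agent. If an agent in $R$ is on $\partial\EE$, it is free and sees itself. Otherwise, follow a path in $\Gvis$ from an agent in $R$ to a boundary agent. The first agent on this path outside $R$ is free and sees an agent in $R$. In both cases the condition of rule (c) holds. So rule (d) is reached only if $R$ contains no agent. All agents are then free. As every point is seen and rule (a) fails, $R$ contains no reflex vertex and is convex.

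\emph{Correctness.} Only agents that see a point of $R$ move during $\CLEAR(R)$. So a paused agent is not used again until its pause ends. Hence the recursion has finite depth and terminates. By Theorem~\ref{thm:crss}, Lemma~\ref{lem:sweep} and induction, $\CLEAR(R)$ detects every target that stays in $R$ during the call. For $R=\EE$ this includes all targets.

\emph{Number of calls.} Call an invocation \emph{reflex} if its region contains a reflex vertex. A reflex call uses rule (a) or rule (c). Let $n_a$ and $n_c$ be the numbers of reflex calls of these two kinds.

Say that a call \emph{removes} the reflex vertices of its region that the sweeping agent sees. The regions of its children are pairwise disjoint and contain no removed vertex. So each vertex is removed at most once. In particular $n_a\le r$.

Consider a reflex call of kind (c), in which agent $i$ sweeps $R$ because it sees agent $h$, with $p_h\in R$. Follow the shortest path from $p_h$ to a reflex vertex of $R$ as far as its first bend, or to its end if it is straight. This gives a reflex vertex $v\in R$ that $h$ sees. Agent $i$ does not see $v$, since rule (a) failed. So $v$ lies in the region of a child. That region does not contain $p_h$, because $i$ sees $p_h$. Thus $h$ is free for it, and this child uses rule (a). It follows that $n_c\le n_a\le r$.

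By Lemma~\ref{lem:pauses}, the reflex calls have at most $r+2(n_a+n_c)$ children in all. Every reflex call is the initial call or one of these children. Among the initial call and these children, the number that are not reflex is therefore at most
\[
1+r+2(n_a+n_c)-(n_a+n_c)\le 3r+1 .
\]

\emph{Time.} A call that is not reflex has a convex region. Under rule (b) it takes time at most $3\pi/\omega$. Under rule (c) it has at most two children, by Lemma~\ref{lem:pauses}. The agent seen in $R$ is free for both and sees all of both, so they use rule (b). The whole call then takes at most $9\pi/\omega$. Under rule (d) it takes at most $129\pi/\omega$. Each reflex call contributes at most $3\pi/\omega$ outside its pauses. The total is at most
\[
2r\cdot\frac{3\pi}{\omega}+(3r+1)\cdot\frac{129\pi}{\omega}=(393r+129)\frac{\pi}{\omega}. \qedhere
\]
\end{proof}

\begin{lemma}[RFSS Messages]
RFSS uses $O(nN^2)$ broadcasts, each containing a bounded number of real numbers and integers.
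\end{lemma}

\begin{proof}
A message carries a wall segment, a pocket, a wedge, or a control signal. The boundary walk needs $O(nN)$ polls, each with $O(N)$ messages. The preceding proof shows that there are $O(r+1)$ calls. Each needs one poll and at most one run of CRSS. A run has $2^{L+6}=O(N)$ rounds, each with $O(N)$ reports.
\end{proof}

We now show that linear growth in $r$ cannot be avoided, even by a central planner who knows the instance and chooses the initial directions.

\begin{theorem}[Lower Bound on Time to Clear]\label{thm:lower}
For every integer $m\ge1$ and every $\eta>0$, there is an instance satisfying the standing assumptions, with $r=2m$, $n=4m+3$ and $N=m+1$, on which every clearing schedule takes time at least $(\pi-\eta)r/\omega$.
\end{theorem}

\begin{proof}
We may assume $\eta<\pi$. Let $0<\varepsilon<1/2$. Take the triangle with vertices $(0,-1)$, $(0,0)$ and $(m+1,0)$. For $i=1,\dots,m$, attach to it the trapezoidal \emph{room} with vertices $(i\pm\varepsilon,0)$ and $(2i\pm\frac12,1)$. The rooms are pairwise disjoint. The union is a simple polygon whose reflex vertices are the points $(i\pm\varepsilon,0)$.

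Put $p_0=(0,-1)$ and $p_i=(\frac{3i}2,\frac12)$. Agent $0$ sees the triangle, and agent $i$ sees room $i$. These two agents see each other through $(i,0)$. So the standing assumptions hold.

Choose a circle $\Gamma_i$ centered at $p_i$, independent of $\varepsilon$, in the interior of the triangle with vertices $(i,0)$ and $(2i\pm\frac12,1)$. No agent in another room sees a point of $\Gamma_i$, since the line of sight would stay above the $x$-axis. The beam of agent $0$ can meet $\Gamma_i$ only when $\theta_0$ lies in the closed arc $I_i$ of directions toward the bottom side of room $i$. These arcs are pairwise disjoint, so we may enclose them in pairwise disjoint open arcs $J_i$. Take $\varepsilon$ so small that the part of each $\Gamma_i$ visible from $p_0$ has angular measure less than $2\eta$ about $p_i$.

Fix a clearing schedule. Consider a component of $\{t:\theta_0(t)\in J_i\}$ that contains a time with $\theta_0(t)\in I_i$. Call the closed interval from the first such time to the last a \emph{visit} to room $i$. By compactness there are finitely many visits, and they are pairwise disjoint. Outside the visits to room $i$, agent $0$ lights no point of $\Gamma_i$.

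Suppose that every visit to some room $i$ is shorter than $(2\pi-2\eta)/\omega$. For each visit there is then a point of $\Gamma_i$ that is hidden from $p_0$ and is not lit by agent $i$ during the visit. Let the target stand there during that visit. Its angle about $p_i$ is $\theta_i(t)+\delta(t)$, where $\delta$ is continuous on the visits and takes values in $]0,2\pi[$. Extend $\delta$ continuously to $[0,t^*]$ with values in the same interval. This defines a target on $\Gamma_i$ that is never detected, a contradiction.

Every room therefore has a visit of length at least $(2\pi-2\eta)/\omega$. Since the visits are disjoint, $t^*\ge m(2\pi-2\eta)/\omega=(\pi-\eta)r/\omega$.
\end{proof}

\subsection{Two Phase Sweep Strategy (TPSS)}

When the placement can be chosen, the dependence on $r$ disappears. We show this for the placements on which PTSS operates \cite[Definitions 4.5 and 4.6]{OGB07}.

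\begin{definition}[PTSS placement]
The polygon $\EE$ is cut by noncrossing chords, called \emph{gaps}, into closed polygonal cells $\PP_0,\dots,\PP_{N-1}$. Their adjacency graph is a tree, rooted at $\PP_0$. Each $\PP_k$ is star-shaped about $p_k$. The root agent is on $\partial\EE$, and every other agent is at an end of the gap between its cell and its parent's cell. We call this the agent's \emph{own} gap.
\end{definition}

Every simple polygon has such a placement with at most $r+1$ agents \cite[Lemma 4.7]{OGB07}. PTSS advances from the root to the leaves. We instead let all agents of even depth work at once, and then all agents of odd depth.

Let $\gamma_k<2\pi$ be the interior angle of $\PP_k$ at $p_k$. Measure angles at $p_k$ from the agent's own gap into its cell. At the root, measure from either side of the angle. Let $\psi_k:\PP_k\setminus\{p_k\}\to[0,\gamma_k]$ be the polar angle, and measure $\theta_k$ in the same way. Thus an agent with $\theta_k=0$ lights its own gap. TPSS has two rules.
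\begin{enumerate}
\item An agent $k$ of even depth aims at $\gamma_k$. When all its children have reported aiming at $0$, it slews through its cell to $0$, stays there, and reports that it has finished.
\item An agent $j$ of odd depth aims at $0$ and reports this. When its parent and all its children have finished, it slews through its cell to $\gamma_j$ and stays there.
\end{enumerate}
Messages have constant size and pass only between neighbors in the tree.

\begin{theorem}[Correctness and Time of TPSS]\label{thm:tpss}
Agents in a PTSS placement that execute TPSS clear $\EE$, whatever the message delays. If they slew at speed $\omega$, and communication and computation are neglected, the time taken is at most $5\pi/\omega$.
\end{theorem}

\begin{proof}
All agents have aimed by time $\pi/\omega$. Those of even depth finish by $3\pi/\omega$, and the others by $5\pi/\omega$.

Suppose that a target $\zeta$ is undetected. We use the fact that a point common to two cells lies on every gap along the tree path between them. Fix an agent $k$ of even depth, and let $[s_k,t_k]$ be the interval during which it slews from $\gamma_k$ to $0$.

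Consider the set of $t\in[s_k,t_k]$ with $\zeta(t)\in\PP_k$ and $\psi_k(\zeta(t))\ge\theta_k(t)$. This set is closed. At any time in it the inequality is strict, so the target is not on the own gap of $k$. Nor is it on a child's gap, as those are lit. It therefore lies in no other cell, so the set is also open in $[s_k,t_k]$. The set does not contain $s_k$, so it is empty. Since $\theta_k(t_k)=0$, we obtain $\zeta(t_k)\notin\PP_k$.

For $t\ge t_k$, define
\[
Z_k(t)=\PP_k\;\cup\bigcup_{j\text{ child of }k}\{q\in\PP_j\setminus\{p_j\}:\psi_j(q)\le\theta_j(t)\}.
\]
The set of $t\ge t_k$ with $\zeta(t)\in Z_k(t)$ is closed. It does not contain $t_k$, because the children of $k$ are then still aimed at $0$. We show that it is also open.

Let $\zeta(t)\in Z_k(t)$, and let $j$ be any child of $k$ whose cell contains $\zeta(t)$. Then $\psi_j(\zeta(t))\le\theta_j(t)$. This holds either by the definition of $Z_k(t)$, or because $\zeta(t)$ also lies in the cell of $k$ or of a sibling of $j$, and hence on the own gap of $j$. The inequality is strict, since the target is not lit. So $j$ has started to slew, and the gaps of its children are lit. The own gap of $k$, if there is one, is lit too. Hence $\zeta(t)$ lies in no cell other than those of $k$ and its children. The strict inequalities persist at nearby times, which proves openness.

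It follows that $\zeta(t)\notin Z_k(t)$ for all $t\ge t_k$. At the final time, the target is therefore in neither $\PP_k$ nor the cell of a child of $k$. This holds for every $k$ of even depth, and these cells cover $\EE$. This is a contradiction.
\end{proof}

\section{Conclusions}

Under the standing assumptions, the worst-case time to clear a simple polygon with $r$ reflex vertices is $\Theta(r/\omega)$. RFSS achieves this order for every placement and every number of agents, with an asynchronous protocol whose messages have bounded size. For PTSS placements, TPSS needs time at most $5\pi/\omega$.

Several questions remain. The constants in Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of about $400$, and for small instances the bound \eqref{eq:old} can still be the smaller one. Our lower bound uses about $r/2$ agents, all but one of them in the interior. We do not know the worst-case time when all agents are on the boundary, or whether time $O(N/\omega)$ always suffices when $N$ is much smaller than $r$. Our proofs rely on simple connectivity and do not cover polygons with holes.

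\end{document}
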